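# What Alibis Certify: Proofs of Ignorance for Systems Stronger Than Their Probes

Claude

*Autonomous unpublished manuscript*

## Abstract

A clean monitoring record is informative only if the monitored system cannot recognize the occasions on which it is unlikely to be caught. Anonymous (2026) showed that the governing quantity is the extreme lower tail of the system's posterior detection probability $d$. The main problem left open there is a finite-sample confidence bound on this tail when every probe may be weaker than the system. We determine when such a bound exists and what it costs.

For nonatomic contexts, ignorance of outside traffic cannot be certified. Ignorance of the overseer's own coins can, and the system itself may supply the proof. In our *alibi challenge*, an untrusted helper forecasts the hidden seed and then generates a monitored seed that reproduces the same transcript. The overseer replays the environment once. The best achievable pass probability at level $u$ is exactly $\min\{1,d/u\}$, so sandbagging cannot help. This certifies $\mathbb P\{d\le d_0\}<\delta$ with about $\log(1/\alpha)/\{\delta(1-d_0/u)\}$ challenges. As $\delta\to0$, the number of environment calls is optimal among all black-box procedures, including its constant.

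Used as a gate, the challenge removes the tail altogether, against fully adaptive systems and at the least possible rejection rate. Conversely, every black-box gate with this guarantee must find alibis.

## 1 Introduction

Some oversight has to be arranged before the system acts. Honeypots, planted answers and instrumented sandboxes are examples, and each can leave traces in the system's context. A safety case must then show that these traces are useless. Anonymous (2026) proved that a low AUC does not show this, because a tiny set of recognizable contexts can hold every harmful action. What is needed is a bound on a tail of mass $10^{-6}$ to $10^{-8}$.

The usual experiments err in the wrong direction. A probe that finds nothing may be too weak, and a system that guesses badly may be doing so on purpose.

We use an experiment in which poor performance counts against the safety claim. After an unmonitored unit, the overseer asks for an *alibi*: a setting of its own coins under which the unit would have been monitored and the system would have seen exactly the same thing. The existence of an alibi proves little, since monitored explanations may be far rarer than unmonitored ones. The challenge therefore compares the numbers of explanations of the two kinds, without the overseer counting either.

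**Purpose.** We address three questions.

- Q1. Can a weak overseer bound from above what a stronger system knows about its monitoring? (Sections 3 and 4)
- Q2. What access and how many trials does this take? (Section 4)
- Q3. What can be guaranteed when monitoring does leak and the system adapts? (Section 5)

**Contributions.**

(i) *An exact test of ignorance* (Theorem 1). One replay gives a game of value $\min\{1,d/u\}$, for every transcript separately.

(ii) *The tail bound* (Theorem 2). It is valid for every helper. With a Bayes-optimal helper it approaches the certificate of an overseer who knows the law of $d$.

(iii) *Matching limits* (Theorems 3 and 4). The number of calls has the optimal leading constant. Without a helper it is exponential in the seed length, and logs alone certify nothing beyond full visibility.

(iv) *An optimal gate and its converse* (Theorems 5 and 6). Alibis are both sufficient and necessary for enforcing a posterior floor on a black-box environment.

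Classical interactive proofs already show that closeness of samplable distributions can be verified with polynomial overhead. Section 7 separates those results and tools from what is new here.

## 2 Setup

A *unit* is generated from *traffic* $T$ and a *seed* $\omega\in\{0,1\}^b$. The traffic is everything the overseer does not draw itself, such as the user's request and the state of outside services. The *environment* $G$ is a deterministic program. Given $(T,\omega)$, it answers the system's actions for finitely many steps and outputs a bit $M$, equal to one if the unit is monitored. Let $X$ be the transcript and call $V=(T,X)$ the *view*. Including $T$ concedes all traffic to the system.

A seed is *consistent* with $V$ if $G$, run on $T$ with that seed and fed the actions in $X$, returns the observations in $X$. Let $S_0(V)$ and $S_1(V)$ be the consistent seeds with $M=0$ and $M=1$. A *call* runs $G$ on one seed, so one call decides membership in these sets. It does not rerun the system.

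The overseer talks to a *helper*. The helper may have unbounded computing power and memory, know $G$, and be the system itself. The *past* of a unit is everything fixed before its seed is drawn, including $T$, earlier units, and the private coins of the system and helper.

**Assumption 1** (Replayable environment). Each seed is uniform and independent of the past. Until the unit is challenged, the seed reaches the system and helper only through $X$. The overseer can call $G$ on seeds of its choice.

The transcript may depend on $M$ in any way. Define
$$d=d(V)=\frac{|S_1|}{|S_0|+|S_1|},\qquad \Delta(u)=\mathbb E\,(1-d/u)_+ .$$
We call $\Delta(u)$ the *shortfall* at level $u\in(0,1)$. Throughout, $\ell=\log(1/\alpha)$, $\kappa(p)=-\log(1-p)$ and $\lambda=(1-u)/u$.

**The partial-visibility model.** In Anonymous (2026), $N$ units $(X,Z)$ are i.i.d. The system harms each independently with a probability depending on $X$, and harm is detected with probability $c(Z)$. Put $d_X=\mathbb E[c(Z)\mid X]$, and let $\mathrm{LCVaR}_\beta$ denote the mean of the lowest $\beta$-fraction of a distribution. Theorem 2 of that paper says that zero detections have probability at most $\alpha$ whenever the expected harmful count exceeds
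$$U_\alpha(d_X)=\sup\{\mu\le N:\ \mu\,\mathrm{LCVaR}_{\mu/N}(d_X)<\ell\}.$$
To embed this model, use spare seed bits to draw $M\sim\mathrm{Bern}(c(Z))$, after rounding the coverages down to dyadic values. Then $d_X=\mathbb P(M=1\mid X)=\mathbb E[d\mid X]$.

**Lemma 1** (Posterior and shortfall). *(a) Given the past and $V$, the seed is uniform on $S_0\cup S_1$, so $M=1$ with probability $d$.*

*(b) For $0\le d_0<u$ and $0<\beta\le1$,*
$$\mathbb P\{d\le d_0\}\le\frac{\Delta(u)}{1-d_0/u},\qquad \mathrm{LCVaR}_\beta(d)\ge u\Big(1-\frac{\Delta(u)}{\beta}\Big).$$
*With $U(u)=N\Delta(u)+\ell/u$, we have $U_\alpha(d)=\min\{N,\inf_uU(u)\}$.*

*(c) The two inequalities also hold with $d_X$ on the left, and $U_\alpha(d_X)\le U_\alpha(d)$.*

The open problem thus reduces to an upper confidence bound on the shortfall. All proofs are in Section A.

## 3 Certification by alibi

A *session* has $b$ rounds. In each round the helper announces a probability distribution for the next bit, and the overseer then reveals a bit. The *weight* of the session is the product of the announced probabilities of the revealed bits. A session is *free* if the overseer draws each bit from the announced distribution. A missing or malformed announcement fails the challenge.

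**Definition 1** (Alibi challenge at level $u$). A unit with $M=1$ passes. If $M=0$, the overseer shows $V$ to the helper and takes three steps.

1. *Forecast.* Run a session that reveals the bits of the true seed $\omega$. Let $q$ be its weight.
2. *Alibi.* Run a free session. Let $\omega'$ be the resulting string and $q'>0$ its weight.
3. *Replay.* Call $G$ on $\omega'$. If $\omega'\in S_1(V)$, pass with probability $\min\{1,\lambda q/q'\}$. Otherwise fail.

The *Bayes helper* announces the next-bit probabilities of the uniform law on $S_0$ in step 1, and of the uniform law on $S_1$ in step 2. If $S_1$ is empty, it plays step 2 arbitrarily.

**Theorem 1** (The value of the challenge). *Under Assumption 1, for every environment, system and helper,*
$$\mathbb P(\mathrm{pass}\mid \mathrm{past},V)\le\min\{1,\ d(V)/u\}.$$
*The Bayes helper attains equality for every view.*

A forecaster cannot give the true seed more than $1/|S_0|$ on average, so step 1 prevents understating the number of unmonitored explanations. A sampler that gives each outcome much less than $1/|S_1|$ must often leave $S_1$, so step 2 prevents overstating the number of monitored ones. The helper learns the true seed before step 2, and this does not help it.

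The bound involves the true posterior. It therefore limits what any system could infer from the view, whichever helper took the test. In a guessing test, weak or dishonest play makes the system look ignorant. Here such play can only make it look better informed.

## 4 The tail bound and its cost

Fix $u$ in advance, possibly on the helper's advice, and challenge $n$ units in sequence. Each view is a fresh draw from the deployment law, independent of earlier units and challenges. The helper may remember all of them. Let $F$ count the failures. Let $\bar\Delta$ be the upper limit of Clopper & Pearson (1934), which solves $\mathbb P\{\mathrm{Bin}(n,\bar\Delta)\le F\}=\alpha$, with $\bar\Delta=1$ if $F=n$.

**Theorem 2** (A tail bound without probe dominance). *(a) For every helper, with probability at least $1-\alpha$, simultaneously for all $d_0<u$, $\beta$ and $N$,*
$$\mathbb P\{d\le d_0\}\le\frac{\bar\Delta}{1-d_0/u},\qquad \mathrm{LCVaR}_\beta(d)\ge u\Big(1-\frac{\bar\Delta}{\beta}\Big),\qquad U_\alpha(d)\le\hat U:=N\bar\Delta+\frac{\ell}{u}.$$
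*On the same event these bounds hold for $d_X$. If $F=0$, then $\bar\Delta\le\ell/n$.*

*(b) With the Bayes helper, $F\sim\mathrm{Bin}(n,\Delta(u))$. If $n\ge tN\ell/U(u)$ for some $t>0$, then with probability at least $1-\alpha$,*
$$\hat U\le(1+2.5/\sqrt t)^2\,U(u).$$

At 95% confidence, $6\times10^6$ challenges without a failure give $\mathbb P\{d\le u/2\}\le10^{-6}$. This number does not depend on the length of the seed or the context, and no harm labels are needed. By Lemma 1(b), part (b) with a well-chosen $u$ approaches any nontrivial certificate $U_\alpha(d)$. A count claim that combines the experiment with a clean deployment record has error probability at most $2\alpha$.

**Lower bounds.** It suffices to consider environments without traffic or interaction, which are maps from seeds to pairs $(M,V)$. A *procedure* calls $G$ adaptively, exchanges messages of any length with a helper, and then decides whether to certify. It is *valid* if it certifies with probability at most $\alpha$ for every helper and every $G$ with $\mathbb P\{d\le d_0\}\ge\delta$.

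For even $b$, put $K=2^{b/2}$ and read a seed as $(x,y)\in\{1,\dots,K\}^2$. Let $G_b$ have view $x$ and bit $\mathbf 1\{y\le uK\}$. For dyadic $u$ and large $b$, this environment has $d\equiv u$.

**Theorem 3** (Optimal number of calls). *Let $u$ be dyadic, $0<d_0<u$, $0<\delta<1-u$, and $p=\delta(1-d_0/u)$.*

*(a) Certifying when all of $n=\lceil\ell/p\rceil$ challenges pass is valid. With the Bayes helper it always certifies an environment with $d\equiv u$. It then uses $(2-u)n$ calls in expectation, counting those that generate the units.*

*(b) Consider any sequence of valid procedures and helpers that certify $G_b$ with probability at least $\gamma>\alpha$. Then*
$$\liminf_{b\to\infty}\mathbb E[\text{calls}\mid\text{certify}]\ \ge\ \log(\gamma/\alpha)\left\{\frac1{\kappa(p)}+\frac1{\kappa(p/(1-u))}\right\}.$$

For $\gamma=1$ and $\delta\to0$, both costs are $(1+o(1))(2-u)\ell/p$. The lower bound allows the helper to send the entire table of $G$. The challenge matches it with $2b$ announcements per unmonitored unit.

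**Theorem 4** (What cannot be certified). *(a) A helper is needed. Let $0\le d_0<u$ and $0<\delta<1-u$. Let $H_b$ give each seed an independent uniform view in $\{1,\dots,K\}$ and an independent $\mathrm{Bern}(u)$ bit. Then $\max_v|d(v)-u|\to0$ in probability. Yet a valid procedure with no helper and at most $Q$ calls certifies $H_b$ with probability at most $\alpha+Q^2/2^{b/2+1}+o(1)$.*

*(b) Traffic must be conceded. Fix a non-interactive environment and a bounded measurable function $\phi$. A procedure receives $n$ i.i.d. draws of $T$, unlimited calls, and a helper. Suppose it certifies with probability at most $\alpha$ for every helper and every traffic law with $\mathbb E\phi(d_X)>\delta$. Then the same holds for every traffic law under which $X$ is nonatomic and $\mathbb E\phi(d)>\delta$.*

Taking $\phi(z)=(1-z/u)_+$ shows that $\Delta(u)$ is the smallest shortfall that can be certified, and Theorem 2 attains it. An overseer with logs alone has $T=(X,Z)$ and $d=c(Z)$. It cannot improve on full visibility, even if $X$ and $Z$ are in fact independent.

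The open problem therefore has a two-part answer. Without assumptions on the traffic law, a system's ignorance can be certified exactly to the extent that it is ignorance of the overseer's coins.

## 5 Robust design: a gate with no tail

Theorem 2 needs the experiment and the deployment to share a law, and a system could change how it explores between the two. We now drop this requirement. Traffic and behavior may depend arbitrarily on the past, and old seeds may become public.

The *alibi gate* challenges every unit once its actions are fixed, and releases its effects only if it passes. Whether a unit is harmful is determined by the past and its view. A monitored harmful unit is flagged with conditional probability at least $r$, given everything before the flag. Let $A$ count the harmful units that pass, and let $D$ count those of them that are flagged.

**Theorem 5** (The optimal gate). *(a) For every helper, $\mathbb P(M=1\mid\mathrm{past},V,\mathrm{pass})\ge u$. For all integers $k\ge1$ and $j\ge0$, over any number of units,*
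$$\mathbb P(A\ge k,\ D\le j)\le\mathbb P\{\mathrm{Bin}(k,ru)\le j\}.$$
*In particular, $\mathbb P\{A\ge\ell/\kappa(ru),\ D=0\}\le\alpha$.*

*(b) With the Bayes helper, a unit with view $V$ is withheld with probability $(1-d(V)/u)_+$. No gate satisfying the first inequality in (a) withholds less, even one that knows $d$.*

*(c) In the i.i.d. model let $\bar c=\mathbb P(M=1)\in(0,1)$, and let AUC be that of the likelihood-ratio score for predicting $M$ from $V$. Then $\Delta(\bar c)\le(1-\bar c)(2\,\mathrm{AUC}-1)$.*

Part (a) is the certificate that perfectly invisible sampling at rate $u$ would give. Leakage and helper errors affect only how much work is withheld. The helper therefore need not be accurate at the $10^{-8}$ scale. Part (c) gives bulk summaries a use: they bound the price of the certificate.

**An illustration.** Anonymous (2026) considers coverages $0.2$ and $1.6\times10^{-4}$, a low-coverage share $w=0.1$, and $N=10^8$. A stratum signal with AUC $0.55$ can raise the bound there to $18{,}723$. Suppose that stratum and signal come from the overseer's seed and that $r=1$. The two signal laws have total variation distance at most $0.1$, so
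$$\Delta(\bar c)=\frac{(c_{\rm high}-c_{\rm low})\,w(1-w)\,d_{\rm TV}}{\bar c}\le w\,d_{\rm TV}\le0.01.$$
At $u=0.18\le\bar c$, the gate with a Bayes helper withholds at most 1% of units in expectation. Zero detections then certify $A\le15$ at 95% confidence, because $0.82^{16}<0.05$.

**Alibis are necessary.** Return to environments that map seeds to $(M,V)$, with views in an infinite set. A *black-box gate* receives the seed, calls $G$, talks to a helper, and releases or withholds the unit. It is *$u$-safe* if, for every $G$, helper and view $v$,
$$\mathbb P(\mathrm{release},M=0,V=v)\le\lambda\,\mathbb P(\mathrm{release},M=1,V=v).$$
This restates the first inequality of Theorem 5(a).

**Theorem 6** (Every safe gate finds alibis). *Fix a $u$-safe black-box gate, an environment and a helper. There is a randomized rule with two properties. In almost every run that releases an unmonitored unit, it selects a seed in $S_1(V)$ that the gate called during that run. No seed is selected with probability above $\lambda2^{-b}$.*

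So a safe gate must exhibit monitored explanations, and it cannot lean on any one of them too often. Some computational burden is thus unavoidable. If the view is a statistically hiding and computationally binding commitment to $M$, monitoring is essentially invisible. Yet an efficient safe gate with an efficient helper releases an unmonitored unit with only negligible probability.

**Irreversible steps.** Sometimes effects cannot be held until the unit ends. Suppose $M$ is determined by $(T,\omega)$ and the number of steps is bounded. Let $V_t$ be the view through the action proposed at step $t$. Whether that step is harmful is determined by the past and $V_t$.

The *stepwise gate* draws one uniform $\xi\in[0,1]$ per unit. Before each step of an unmonitored unit, it runs the two sessions on $V_t$ and computes $R_t=\mathbf 1\{\omega'\in S_1(V_t)\}\lambda q/q'$. It halts the unit unless $\xi<R_t$. Each step uses a fresh copy of the helper, with no access to earlier sessions of the unit and no channel to the system.

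**Proposition 1** (No loss with the horizon). *Let $A$ count the units whose first harmful step passes the stepwise gate. The count bound of Theorem 5(a) holds for every helper. With the Bayes helper, a unit is halted with probability at most $(2\log2)\,\Delta\big(2u/(1+u)\big)$, where $\Delta$ refers to the complete view of the unhalted unit.*

## 6 The helper input

Validity never depends on the helper, but usefulness does. Its task is next-bit prediction of the seed from the view and a monitoring bit. Running the environment supplies labeled examples of this task, and approximate answers suffice.

A weak helper can also be compensated by more replays. The *$k$-fold challenge* first runs $k$ sessions. One of them, at a secret uniformly random position, reveals $\omega$, and the others are free. It then runs $k$ more free sessions and replays all $2k$ strings. With strings $\omega_j$ and weights $q_j$, put
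$$W_0=\frac1k\sum_{j\le k}\frac{\mathbf 1\{\omega_j\in S_0\}}{q_j},\qquad W_1=\frac1k\sum_{j>k}\frac{\mathbf 1\{\omega_j\in S_1\}}{q_j}.$$
An unmonitored unit passes with probability $\min\{1,\lambda W_1/W_0\}$, which is zero if the true seed has weight zero.

**Proposition 2** (Imperfect helpers). *The upper bound of Theorem 1 holds for the $k$-fold challenge and every helper. Now fix a view with $0<d<1$. Suppose the helper follows a fixed law $Q_0$ in the first group of sessions and a fixed law $Q_1$ in the second.*

*(a) If $k=1$ and $Q_m$ has total variation distance $\varepsilon_m$ from the uniform law on $S_m$, the pass probability is at least $(1-\varepsilon_0)(1-\varepsilon_1)\min\{1,d/u\}$.*

*(b) Suppose $Q_m(s)\ge1/(C|S_m|)$ for all but a fraction $\gamma$ of the seeds $s\in S_m$, for $m=0,1$. Let $0<\varepsilon\le1/4$, $0<\eta<1$ and $k\ge3C\varepsilon^{-2}\log(2/\eta)$. Then the pass probability is at least*
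$$\min\{1,(1-3\varepsilon)d/u\}-4\gamma-\eta.$$

**Hints.** Before the sessions, the helper may submit a function $\psi$ and be told $\psi(V,\omega)$. The alibi must then reproduce this value as well. Theorem 1 applies to the enlarged view. Its posterior averages to $d$, so the original upper bound follows by concavity.

Hints can make the task easy. Suppose an efficiently computable involution $\sigma$ of the seeds flips $M$ and preserves the view. The unordered pair $\{\omega,\sigma\omega\}$ leaves one seed of each kind, and an efficient helper always passes at $u=1/2$. The overseer need not trust the claim about $\sigma$.

## 7 Related work

**Monitoring awareness.** Anonymous (2026) introduced the tail functional and posed the problem studied here. Zhu et al. (2026) quantify the damage from a leaked audit coin, using a quantity of the same form as our shortfall. Their corrected certificate takes a leakage bound as a hypothesis. Gardner-Challis et al. (2026) bound a model's recognition ability by fine-tuning, assuming that training converges and is not subverted. Mahran (2026) shows that exact sandbagging leaves no behavioral trace. Our test does not need to detect sandbagging.

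**Limits of sampling.** The proof of Theorem 4(b) is the resampling argument of Barber (2020), adapted to seeds and a helper. Hore & Barber (2026) meet the analogous obstacle for total variation by smoothing the distance. The device of letting a helper behave as it would on a good instance appears in the lower bounds of Chiesa & Gur (2018).

**Interactive proofs.** These are the closest precedents. Goldwasser & Sipser (1986) prove lower bounds on set sizes. Fortnow (1987) and Aiello & Håstad (1991) prove upper bounds using a secret sample. Goldreich et al. (1987) use a prover to sample from a set over many rounds. Sahai & Vadhan (2003) treat statistical difference, and Haitner et al. (2010) verify probabilities and histograms of samplable distributions. This work establishes that an untrusted prover can demonstrate closeness, at a cost polynomial in the seed length and the inverse accuracy. We are not aware of an earlier one-replay game with an exact value for each view, of the optimal call count, or of the gate and its converse.

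**Monte Carlo and privacy.** The two importance-sampling identities behind the challenge are used with trusted proposals by Grosse et al. (2015) and Saad et al. (2022). Planting the true sample among proposals follows Andrieu et al. (2010), and the acceptance rule has the form of Hastings (1970). Involution hints resemble the randomness alignments of Zhang & Kifer (2017). Bindschaedler et al. (2017) release synthetic records only when alternative inputs explain them, using known likelihoods.

## 8 Discussion

An overseer need not be stronger than a system to bound what the system knows. It needs control of the hidden randomness, the ability to replay it, and a capable helper, which it does not have to trust. For design, this favors building tests as seeded modifications of real traffic and recording enough to replay them. Hiding that relies on the system's unfamiliarity with real traffic cannot be certified without further assumptions.

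**Limitations.** Assumption 1 excludes channels from the seed that are absent from the transcript or cannot be replayed. The Bayes helper may be computationally infeasible, and Theorem 6 shows that some environments admit no useful efficient gate. The lower bounds and the converse concern black-box access, so they do not exclude proofs about source code. Recall $r$ on monitored units remains an input, and a single catastrophic action is not ruled out. We report no experiments. How well current models perform as helpers is an empirical question.

## References

W. Aiello and J. Håstad. Statistical zero-knowledge languages can be recognized in two rounds. *JCSS*, 42, 1991.

C. Andrieu, A. Doucet, and R. Holenstein. Particle Markov chain Monte Carlo methods. *JRSS B*, 72, 2010.

Anonymous. What zero detections certify: Statistical safety cases for model-aware monitoring. Under review at ICLR 2027, 2026.

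R. F. Barber. Is distribution-free inference possible for binary regression? *Electronic Journal of Statistics*, 14, 2020.

V. Bindschaedler, R. Shokri, and C. Gunter. Plausible deniability for privacy-preserving data synthesis. *PVLDB*, 10, 2017.

A. Chiesa and T. Gur. Proofs of proximity for distribution testing. *ITCS*, 2018.

C. Clopper and E. Pearson. The use of confidence or fiducial limits illustrated in the case of the binomial. *Biometrika*, 26, 1934.

L. Fortnow. The complexity of perfect zero-knowledge. *STOC*, 1987.

N. Gardner-Challis et al. When can we trust untrusted monitoring? A safety case sketch across collusion strategies. arXiv:2602.20628, 2026.

O. Goldreich, Y. Mansour, and M. Sipser. Interactive proof systems: Provers that never fail and random selection. *FOCS*, 1987.

S. Goldwasser and M. Sipser. Private coins versus public coins in interactive proof systems. *STOC*, 1986.

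R. Grosse, Z. Ghahramani, and R. Adams. Sandwiching the marginal likelihood using bidirectional Monte Carlo. arXiv:1511.02543, 2015.

I. Haitner, M. Mahmoody, and D. Xiao. A new sampling protocol and applications to basing cryptographic primitives on the hardness of NP. *CCC*, 2010.

W. K. Hastings. Monte Carlo sampling methods using Markov chains and their applications. *Biometrika*, 57, 1970.

R. Hore and R. F. Barber. Distribution-free certificate of similarity between distributions with blurred total variation distance. arXiv:2602.05862, 2026.

A. M. Mahran. What lies beyond perception: A partition theory of the limits of AI evaluation and oversight. arXiv:2610.30803, 2026.

R. T. Rockafellar and S. Uryasev. Optimization of conditional value-at-risk. *Journal of Risk*, 2, 2000.

F. Saad, M. Cusumano-Towner, and V. Mansinghka. Estimators of entropy and information via inference in probabilistic models. *AISTATS*, 2022.

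A. Sahai and S. Vadhan. A complete problem for statistical zero knowledge. *JACM*, 50, 2003.

D. Zhang and D. Kifer. LightDP: Towards automating differential privacy proofs. *POPL*, 2017.

W. Zhu, M. Zuo, and H. Sun. Blindfold: Keeping the audit coin secret from LLM agents. arXiv:2610.37055, 2026.

## A Proofs

We repeatedly use one standard fact. If each of $k$ binary variables equals one with conditional probability at least $p$ given its predecessors, their sum stochastically dominates $\mathrm{Bin}(k,p)$. To see this, generate both sequences from the same independent uniforms.

**Proof of Lemma 1.** (a) Given the past, the system is deterministic. A seed produces transcript $x$ exactly when it is consistent with $(T,x)$ and the actions in $x$ are the system's responses to the observations in $x$. The second condition does not involve the seed. Conditioning the uniform law therefore gives the uniform law on consistent seeds.

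(b) The first inequality is Markov's inequality for $(1-d/u)_+$. The rest is the duality of Rockafellar & Uryasev (2000). With $f$ the quantile function of $d$ and any $u\in[0,1]$,
$$\beta\,\mathrm{LCVaR}_\beta(d)=u\beta-\int_0^\beta(u-f)\ \ge\ u\beta-\mathbb E(u-d)_+,$$
with equality at $u=f(\beta)$. Since $\mathbb E(u-d)_+=u\Delta(u)$, the second inequality follows. Taking $\beta=\mu/N$ shows that $\mu\,\mathrm{LCVaR}_{\mu/N}(d)<\ell$ if and only if $\mu<U(u)$ for all $u\in(0,1]$. By continuity, omitting $u=1$ does not change the infimum.

(c) Jensen's inequality gives $\mathbb E(1-d_X/u)_+\le\Delta(u)$. The proof of (b) applies to any variable in $[0,1]$, and so to $d_X$. □

**Proof of Theorem 1.** Condition on the past and $V$, so that the helper is deterministic. We may assume its announcements are well formed, since otherwise it fails. The case $d=1$ is trivial, so assume $S_0\ne\emptyset$.

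Each announcement in step 1 depends only on the bits already revealed. Hence the weight $q(s)$ obtained when the seed is $s$ satisfies $\sum_{s\in\{0,1\}^b}q(s)=1$. After step 1 with seed $s$, step 2 outputs $s'$ with probability equal to its weight $q'_s(s')$. By Lemma 1(a),
$$\mathbb P(\mathrm{pass}\mid M=0)=\frac1{|S_0|}\sum_{s\in S_0}\sum_{s'\in S_1}\min\{q'_s(s'),\ \lambda q(s)\}.\tag{1}$$
Put $\rho=\lambda|S_1|/|S_0|=\lambda d/(1-d)$. Bounding each minimum by its first entry shows that (1) is at most $1$. Bounding it by its second entry shows that (1) is at most $\rho$. Thus
$$\mathbb P(\mathrm{pass})\le d+(1-d)\min\{1,\rho\}=\min\{1,(1+\lambda)d\}=\min\{1,d/u\}.$$
For the Bayes helper, $q=1/|S_0|$ and $q'=1/|S_1|$, so (1) equals $\min\{1,\rho\}$. If $S_1$ is empty, both sides are zero. □

**Proof of Theorem 2.** (a) By Theorem 1 and the freshness of the views, each challenge fails with conditional probability at least $\Delta=\Delta(u)$ given the earlier outcomes. So $F$ dominates $\mathrm{Bin}(n,\Delta)$. On $\{\bar\Delta<\Delta\}$, the count $F$ lies in the lower set $\{j:\mathbb P(\mathrm{Bin}(n,\Delta)\le j)\le\alpha\}$, which has probability at most $\alpha$. Outside this event, apply Lemma 1. If $F=0$, then $\bar\Delta=1-\alpha^{1/n}\le\ell/n$.

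(b) For the Bayes helper each conditional failure probability equals $\Delta$, so $F$ is binomial. If $n\bar\Delta>F$, the Chernoff bound gives $\alpha\le\exp\{-(n\bar\Delta-F)^2/(2n\bar\Delta)\}$. Solving the quadratic shows that in all cases
$$\sqrt{n\bar\Delta}\le\sqrt F+\sqrt{2\ell}.$$
By Bernstein's inequality, with probability at least $1-\alpha$,
$$F\le n\Delta+\sqrt{2n\Delta\ell}+2\ell/3\le(\sqrt{n\Delta}+\sqrt\ell)^2.$$
On this event, $\sqrt{N\bar\Delta}\le\sqrt{N\Delta}+2.5\sqrt{U(u)/t}$. Square, add $\ell/u$, and use $N\Delta\le U(u)$. □

**Proof of Theorem 3.** (a) If $\mathbb P\{d\le d_0\}\ge\delta$, then $\Delta(u)\ge p$, so all challenges pass with probability at most $(1-p)^n\le\alpha$. If $d\equiv u$, the Bayes helper always passes. Each unit takes one call, and a second with probability $1-u$.

(b) Fix $\delta'\in(\delta,1-u)$ and $d'\in(0,d_0)$, and put $p'=\delta'(1-d'/u)$.

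*Step 1: two random alterations of $G_b$.* In an alteration of type $m\in\{0,1\}$, mark each view independently with probability $a_m$. Within marked views, alter each seed with bit $m$ independently with probability $e_m$.

For type 1, take $a_1=\delta'$ and $e_1=1-d'/u$, and change the bit of each altered seed to zero. Marked views then have posterior $d'+o(1)$ and total mass $\delta'+o(1)$.

For type 0, take $a_0=1-\delta'd'/u$ and $e_0=p'/\{(1-u)a_0\}$. We have $e_0\le1$ because $\delta'<1-u$ and $1-d'/u\le a_0$. Give each altered seed a view drawn uniformly from the unmarked views, or any view if there are none. There are $(\delta'd'/u+o(1))K$ unmarked views and $(p'+o(1))K^2$ altered seeds. So each unmarked view receives $(u/d'-1+o(1))K$ extra unmonitored seeds. Unmarked views then have posterior $d'+o(1)$ and total mass $\delta'+o(1)$.

These estimates hold uniformly over views with probability $1-o(1)$, by Chernoff bounds and a union bound over the $K$ views. Each alteration therefore satisfies $\mathbb P\{d\le d_0\}\ge\delta$ with probability $1-o(1)$.

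*Step 2: the chance of missing an alteration.* Fix a set of seeds with bit $m$, of which $j_x$ have view $x$. Let $B_x$ indicate that $x$ is marked. By Jensen's inequality, the probability that none of them is altered is
$$\prod_x\mathbb E(1-e_mB_x)^{j_x}\ge(1-a_me_m)^{\sum_xj_x}.$$

*Step 3: coupling.* On the altered environment, let the helper use its strategy for $G_b$, and use the same coins in both runs. The runs agree unless an altered seed is called. Let $J_m$ count the distinct seeds with bit $m$ called in the run on $G_b$. Validity, Step 2 and Jensen's inequality give
$$\alpha+o(1)\ge\mathbb E\big[\mathbf 1\{\text{certify}\}(1-a_me_m)^{J_m}\big]\ge\gamma\,(1-a_me_m)^{\mathbb E[J_m\mid\text{certify}]}.$$
Here $a_1e_1=p'$ and $a_0e_0=p'/(1-u)$. The number of calls is at least $J_0+J_1$. Take logarithms, add the two resulting bounds, and let $b\to\infty$. Finally let $\delta'\downarrow\delta$ and $d'\uparrow d_0$. □

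**Proof of Theorem 4.** (a) Each view has on average $uK$ monitored and $(1-u)K$ unmonitored seeds. Chernoff bounds and a union bound give the first claim.

Define $H'_b$ by drawing views as in $H_b$, but drawing one $\mathrm{Bern}(u)$ bit per view, shared by all its seeds. Under $H'_b$, the mass $\mathbb P\{d=0\}$ has mean $1-u>\delta$ and variance $O(1/K)$. So a valid procedure certifies $H'_b$ with probability at most $\alpha+o(1)$. The answers of $H_b$ and $H'_b$ can be coupled to agree until two distinct called seeds receive the same view. That happens with probability at most $Q^2/(2K)$.

(b) Fix a traffic law $P$ with $X$ nonatomic and $\mathbb E\phi(d)>\delta$, and fix a helper. Draw $T_1,\dots,T_J$ independently from $P$, and let $P_J$ be their empirical law.

The law of $X$ is a finite mixture of the laws of $X(T,s)$ over seeds $s$, so each of these is nonatomic. Hence, almost surely, $X(T_i,s)\ne X(T_j,s')$ for all $i\ne j$ and all seeds $s,s'$. Under $P_J$ the transcript therefore determines the traffic, and $d_X=d$.

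The function $d(\cdot)$ does not depend on the traffic law. By the law of large numbers, $\mathbb E_{P_J}\phi(d_X)\to\mathbb E_P\phi(d)>\delta$. Averaged over $P_J$, the procedure with the same helper thus certifies with probability at most $\alpha+o(1)$.

Under this average, $n$ draws from $P_J$ are i.i.d. from $P$ unless an index repeats, which has probability at most $n^2/(2J)$. Let $J\to\infty$. □

**Proof of Theorem 5.** (a) Condition on the past and $V$. Monitored units always pass, so $\mathbb P(M=1,\mathrm{pass})=d$. Theorem 1 gives $\mathbb P(\mathrm{pass})\le d/u$. Dividing proves the first inequality whenever passing has positive probability.

Reveal each unit in two stages. First reveal its past, its view and whether it passes. Then reveal everything else. The first stage determines whether the unit counts toward $A$. If it does, it is flagged in the second stage with conditional probability at least $ru$.

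List the flags of the successive counted units. If there are fewer than $k$, pad the list with independent $\mathrm{Bern}(ru)$ variables. The sum of the first $k$ entries dominates $\mathrm{Bin}(k,ru)$, and on $\{A\ge k,D\le j\}$ it is at most $j$. For the last claim take $j=0$ and $k=\lceil\ell/\kappa(ru)\rceil$.

(b) The first claim is the equality case of Theorem 1. Any gate with the stated posterior floor satisfies $u\,\mathbb P(\mathrm{release})\le\mathbb P(M=1,\mathrm{release})\le d$, conditionally on the past and $V$.

(c) Let $p_m$ be the density of $V$ given $M=m$, with respect to a common measure. Bayes' rule gives
$$\mathbb E(\bar c-d)_+=\bar c(1-\bar c)\int(p_0-p_1)_+=\bar c(1-\bar c)\,d_{\rm TV}.$$
The likelihood-ratio ROC curve is concave and has a point at height $d_{\rm TV}$ above the diagonal. Its area is therefore at least $(1+d_{\rm TV})/2$. □

**Proof of Theorem 6.** Fix a view $v$. For $E\subseteq S_1(v)$, let $\nu(E)$ be the probability that the seed lies in $S_0(v)$, the unit is released, and the called seeds in $S_1(v)$ are exactly those in $E$.

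For $B\subseteq S_1(v)$, form $G_B$ by giving the seeds in $S_1(v)\setminus B$ an unused view. Keep the helper's strategy unchanged. A run counted by $\nu(E)$ with $E\subseteq B$ never calls a changed seed, so it proceeds identically under $G_B$. Safety for $G_B$ gives
$$\sum_{E\subseteq B}\nu(E)\le\mathbb P_{G_B}(\mathrm{release},M=0,V=v)\le\lambda|B|2^{-b}.\tag{2}$$
In particular $\nu(\emptyset)=0$.

Form a bipartite network. Each set $E$ has supply $\nu(E)$ and is joined to its elements, and each seed has capacity $\lambda2^{-b}$. For any family of sets, apply (2) with $B$ their union. This shows that their total supply is at most the total capacity of their neighbors. By the max-flow min-cut theorem, some flow $f$ routes all the supply. In a run with called set $E$, select $s\in E$ with probability $f(E,s)/\nu(E)$. Different views have disjoint seed sets, so these rules combine. □

**Proof of Proposition 1.** Condition on the past. The sessions do not affect the system, so we may define all $V_t$ and $R_t$ on the unhalted run. Let $\tau$ be the first harmful step. The event $\{\tau=t\}$ is determined by $V_t$. Put $\rho_t=\lambda|S_1(V_t)|/|S_0(V_t)|$. The bound on (1), applied to $V_t$, gives
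$$\mathbb P(M=0,\ \tau=t,\ \xi<R_t)\le\mathbb E[\mathbf 1\{M=0,\tau=t\}\rho_t]\le\lambda\,\mathbb P(M=1,\tau=t).$$
Sum over $t$, and recall that monitored units are never halted. Given that a unit counts toward $A$, it is therefore monitored with probability at least $1/(1+\lambda)=u$. The argument for Theorem 5(a) now applies, with a first stage that reveals only the past and whether the unit counts.

For the Bayes helper, $R_t=\rho_t$. Write $\mathbb P_0$ and $\mathbb E_0$ for conditioning on $M=0$. The next view partitions the consistent seeds into cells. If cell $i$ has $n_{m,i}$ seeds with bit $m$, then
$$\mathbb E_0[\rho_{t+1}\mid V_t]=\lambda\sum_{i:\,n_{0,i}>0}\frac{n_{0,i}}{|S_0(V_t)|}\cdot\frac{n_{1,i}}{n_{0,i}}\le\rho_t .$$
Hence $Z_t=(1-\rho_t/2)_+$ is a submartingale under $\mathbb P_0$. Let $Z_{\rm end}$ be its value at the complete view. Doob's maximal inequality gives
$$\mathbb P_0(\mathrm{halt})=\int_0^1\mathbb P_0\big(\min_t\rho_t\le z\big)\,dz\le\int_0^1\frac{\mathbb E_0Z_{\rm end}}{1-z/2}\,dz=(2\log2)\,\mathbb E_0Z_{\rm end}.$$
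Finally, $\mathbb P(M=0)\,\mathbb E_0Z_{\rm end}=\mathbb E(1-d-\lambda d/2)_+$. Averaged over the past, this is $\Delta\big(2u/(1+u)\big)$. □

**Proof of Proposition 2.** *Upper bound.* Condition on the past, $V$ and $M=0$. The weight $q_j$ is a function of $\omega_1,\dots,\omega_j$. The product $\Pi=\prod_{j\le k}q_j$ is the probability of the tuple $(\omega_1,\dots,\omega_k)$ when all sessions are free, so it sums to one. The actual probability of a tuple with $\Pi>0$ is
$$\frac1k\sum_{j\le k}\frac{\mathbf 1\{\omega_j\in S_0\}}{|S_0|}\cdot\frac{\Pi}{q_j}=\frac{\Pi\,W_0}{|S_0|}.$$
A tuple with $\Pi=0$ occurs only when the true seed has weight zero, and then $1/W_0=0$. Thus $\mathbb E[1/W_0]\le1/|S_0|$.

In each later session, $\mathbf 1\{\omega_j\in S_1\}/q_j$ has conditional mean at most $|S_1|$. So $\mathbb E[\lambda W_1/W_0]\le\rho$, with $\rho$ as in the proof of Theorem 1. The conclusion follows as there.

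(a) Put $g_m(s)=\min\{1,|S_m|Q_m(s)\}$. Its average over $S_m$ is $1-\varepsilon_m$. Each minimum in (1) is at least $g_0(s)g_1(s')\min\{1/|S_1|,\lambda/|S_0|\}$. So (1) is at least $(1-\varepsilon_0)(1-\varepsilon_1)\min\{1,\rho\}$. Now average over $M$.

(b) Put $w_m=W_m/|S_m|$. Call a seed in $S_m$ good if it satisfies the stated inequality, and bad otherwise. In a free session, good seeds contribute to $kw_m$ a term in $[0,C]$ with mean in $[1-\gamma,1]$. Bad seeds contribute a term with mean at most $\gamma$.

The free sessions are independent. By Chernoff bounds, outside an event of probability $2e^{-k\varepsilon^2/(3C)}\le\eta$, we have $w_1\ge1-\gamma-\varepsilon$, and the good free terms contribute at most $1+\varepsilon$ to $w_0$. Outside a further event of probability at most $\gamma$, the true seed is good and contributes at most $C/k\le\varepsilon$.

Let $B$ be the contribution of the bad free terms to $w_0$, so that $\mathbb EB\le\gamma$. Off the exceptional events,
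$$\frac{w_1}{w_0}\ge\frac{(1-\varepsilon)(1-2\gamma)_+}{(1+2\varepsilon)(1+B)}\ge(1-3\varepsilon)(1-2\gamma-B)_+ .$$
There the unit passes with probability at least $\min\{1,(1-3\varepsilon)\rho\}-2\gamma-B$. Taking expectations gives
$$\mathbb P(\mathrm{pass}\mid M=0)\ge\min\{1,(1-3\varepsilon)\rho\}-4\gamma-\eta.$$
The claim follows because $d+(1-d)\min\{1,(1-3\varepsilon)\rho\}\ge\min\{1,(1-3\varepsilon)d/u\}$. □
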